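# A Short Proof of Convergence for Adaptive Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence theorem of Jiang et al. (2020) for optimizing a black-box metric through a monotonic function of a few surrogate losses. The original proof analyzes inexact projected gradient descent over a convex set of surrogate values and then transfers the result to the model parameters. We give a direct proof from three elementary inequalities, based on the fact that the clipped distance used in the projection step yields an upper bound on the objective. The proof recovers the original guarantee, including its constant. It also improves the dependence on the number of iterations from $1/\sqrt T$ to $1/T$, and needs neither convex nor bounded surrogates.

## 1. Introduction

We consider learning problems in which the evaluation metric can be queried but not differentiated. Jiang et al. (2020) model such a metric as an unknown monotonic function $\psi$ of $K$ known surrogate losses. Their algorithm estimates $\nabla\psi$, takes a gradient step on the surrogate values, and fits the model to the resulting target. Their main result (their Theorem 1) shows that this reaches an approximate stationary point, even though both the gradient and the fit are inexact.

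Their proof goes through the geometry of the set of upper bounds on achievable surrogate values. It shows that this set is convex, characterizes projections onto it through KKT conditions, and establishes five properties of inexact projections. It then proves that a gradient mapping becomes small. A separate argument, which needs the fitting objective to be globally smooth, converts this into a statement about the model parameters.

We show that these steps can be avoided by measuring progress in the model parameters from the start. Our contributions are:

1. A short proof of the theorem that uses no projection theory, optimality conditions or gradient mappings.
2. A sharper bound from the same argument, in which each of the three error terms is squared.
3. The removal of the convexity and boundedness assumptions on the surrogates.

## 2. Related Work

The only earlier proof of the theorem that we know of is that of Jiang et al. (2020), which builds on Ghadimi et al. (2016). We keep two of its ideas. One is to use monotonicity to replace the surrogate values by their coordinate-wise maximum with the target. The other is that, with exact gradients, the fitting objective and the true objective have proportional gradients at the current iterate. Later work on black-box metrics by Hiranandani et al. (2021) studies a different algorithm, for metrics defined on confusion matrices.

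Our argument follows the majorization-minimization principle (see e.g. Mairal, 2013). For composite objectives, Geiping and Moeller (2018) and Lavington et al. (2023) bound the outer function by a quadratic and leave the inner function intact. The latter obtain an $O(1/T)$ stationarity rate with exact gradients.

Closest to ours is the analysis of Johnson and Zhang (2020, Theorem 2.1). They compare the new iterate with a single gradient step and telescope, and we follow this template. These stationarity results use exact gradients and an unclipped fitting objective that is assumed to be smooth. In contrast, we need an upper bound that survives clipping, and we must allow biased gradient estimates and an additive error in the fit. None of the results above is invoked in our proof.

## 3. Problem Setup and High-level Approach

### 3.1 Metrics and Surrogates

Let $\boldsymbol\ell=(\ell_1,\dots,\ell_K):\mathbb R^d\to\mathbb R_+^K$ be the surrogates. The metric is written as
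$$M(\theta)=F(\theta)+\epsilon(\theta),\qquad F(\theta):=\psi(\boldsymbol\ell(\theta)),$$
where $\epsilon$ is a slack term and $\psi:\mathbb R_+^K\to[0,1]$ is *monotonic*, i.e. non-decreasing in each coordinate. The goal is to find $\theta$ with small $\|\nabla F(\theta)\|$.

A surrogate is *$\gamma$-smooth* if its gradient is $\gamma$-Lipschitz. For $\psi$ we use the normalization in Jiang et al.'s proof of their theorem: $\psi$ is *$\beta$-smooth* if it is continuously differentiable and
$$\psi(\mathbf y)\le\psi(\mathbf u)+\langle\nabla\psi(\mathbf u),\mathbf y-\mathbf u\rangle+\frac{\beta^2}{2}\|\mathbf y-\mathbf u\|^2\qquad\forall\,\mathbf u,\mathbf y\in\mathbb R_+^K.\tag{1}$$
This holds if $\nabla\psi$ is $\beta^2$-Lipschitz, and hence also if it is $\beta$-Lipschitz with $\beta\ge1$. Appendix B settles the remaining reading of the term, a $\beta$-Lipschitz gradient with $\beta<1$.

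### 3.2 High-level Approach

We track a single number: the clipped distance from $\boldsymbol\ell(\theta)$ to the target that the *exact* gradient of $\psi$ would produce. Making this distance small forces $F$ to decrease. One ordinary gradient step on $F$ already reduces it. Since the algorithm nearly minimizes the distance, it does nearly as well as that step.

## 4. Surrogate Projected Gradient Descent

### 4.1 The Over-constrained Projection as an Upper Bound

Write $(\mathbf z)_+$ for the coordinate-wise positive part of $\mathbf z$.

**Algorithm 1** (Jiang et al., 2020). Given $\theta^1\in\mathbb R^d$, a step size $\eta$ and an accuracy $\alpha$, repeat for $t=1,\dots,T$:

1. Obtain an estimate $\hat{\mathbf g}^t$ of $\nabla\psi(\mathbf u^t)$, where $\mathbf u^t=\boldsymbol\ell(\theta^t)$.
2. Form the target $\tilde{\mathbf u}^{t+1}=\mathbf u^t-\eta\,\hat{\mathbf g}^t$.
3. Choose $\theta^{t+1}$ such that
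$$\|(\boldsymbol\ell(\theta^{t+1})-\tilde{\mathbf u}^{t+1})_+\|^2\le\inf_{\theta\in\mathbb R^d}\|(\boldsymbol\ell(\theta)-\tilde{\mathbf u}^{t+1})_+\|^2+\alpha.\tag{2}$$

The link between (2) and $F$ is that, for monotonic $\psi$, the bound (1) remains valid after completing the square and clipping.

**Lemma 1 (Clipped upper bound).** *Let $\psi$ be monotonic and $\beta$-smooth, and let $\eta=1/\beta^2$. If $\mathbf u$ and $\mathbf u+\eta\mathbf v$ lie in $\mathbb R_+^K$ and $\mathbf g=\nabla\psi(\mathbf u)$, then*
$$\psi(\mathbf u+\eta\mathbf v)\le\psi(\mathbf u)+\frac\eta2\Big(\|(\mathbf g+\mathbf v)_+\|^2-\|\mathbf g\|^2\Big).$$

### 4.2 Convergence Guarantee

**Theorem 1 (Convergence of Algorithm 1).** *Let $\psi$ be monotonic, $\beta$-smooth and $L$-Lipschitz, and let each $\ell_k$ be $\gamma$-smooth and $\Phi$-Lipschitz. Run Algorithm 1 with $\eta=1/\beta^2$ and $\alpha=c/(\beta^2T)$ for a constant $c\ge0$. Assume $\mathbf E\|\hat{\mathbf g}^t-\nabla\psi(\mathbf u^t)\|^2\le\kappa_\epsilon$ for all $t$. Then, with $A=K\Phi^2+\sqrt KL\gamma/\beta^2$,*
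$$\frac1T\sum_{t=1}^T\mathbf E\|\nabla F(\theta^t)\|^2\le A\left(\frac{2(1+c)\beta^2}{T}+5\kappa_\epsilon+4L\sqrt{\kappa_\epsilon}\right).\tag{3}$$
*Moreover, with $C=\sqrt{5+2c}\,AL$,*
$$\min_{1\le t\le T}\mathbf E\|\nabla F(\theta^t)\|^2\le C\left(\frac{\beta}{\sqrt T}+\sqrt{\kappa_\epsilon}+\sqrt L\,\kappa_\epsilon^{1/4}\right).\tag{4}$$

**Remark 1 (The original theorem).** Jiang et al. state (4) with
$$C=\mathcal O\Big(KL\big(\gamma(G+L/\beta^2)+\Phi^2\big)\Big).$$
They additionally assume that the surrogates are convex, that $\|\boldsymbol\ell(\theta)\|\le G$ for all $\theta$, and that $\psi$ minimizes the worst-case slack. Since $AL\le KL(\gamma L/\beta^2+\Phi^2)$, their theorem follows for every $G\ge0$. Their statement writes $\nabla\psi(\boldsymbol\ell(\theta^t))$ for $\nabla F(\theta^t)$ in (4), and indexes the target in (2) by $t$. On both points we follow their algorithm and proof.

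The proof, given in Appendix A, chains three inequalities. The first is Lemma 1, the second evaluates the clipped distance after one gradient step, and the third accounts for both sources of error by the triangle inequality.

**Remark 2 (Convex and bounded surrogates).** A convex function that is bounded on all of $\mathbb R^d$ is constant. Read literally, the original assumptions therefore force $\nabla F\equiv0$. Our proof does not exploit this, as it uses neither assumption. For linear models, Theorem 1 covers both logistic losses (convex and unbounded) and sigmoid losses (bounded and non-convex).

## 5. Discussion

The convergence of Algorithm 1 rests on monotonicity and smoothness, and does not depend on the geometry of the surrogate space. Convexity still matters computationally: it makes the fit in step 3 a convex problem, whereas for non-convex surrogates the accuracy (2) may be hard to attain. The gradient estimates enter only through their mean squared error, so any bound on $\kappa_\epsilon$ can be substituted into (3).

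---

# Appendix

**Notations.** Norms are Euclidean, and inequalities between vectors hold coordinate-wise.

## A. Proofs for the Lemma and Theorem

### A.1 Proof of Lemma 1

Let $\mathbf w=(\mathbf g+\mathbf v)_+-\mathbf g$. Then $\mathbf w\ge\mathbf v$, so $\mathbf u+\eta\mathbf w\in\mathbb R_+^K$. By monotonicity and (1),
$$\psi(\mathbf u+\eta\mathbf v)\le\psi(\mathbf u+\eta\mathbf w)\le\psi(\mathbf u)+\eta\langle\mathbf g,\mathbf w\rangle+\frac\eta2\|\mathbf w\|^2=\psi(\mathbf u)+\frac\eta2\big(\|\mathbf g+\mathbf w\|^2-\|\mathbf g\|^2\big).\qquad\blacksquare$$

### A.2 Proof of Theorem 1

If $A=0$, then $\Phi=0$ and $F$ is constant, so assume $A>0$. Fix $t$ and a realization of the algorithm, and write
$$\mathbf g=\nabla\psi(\mathbf u^t),\qquad\mathbf p=\nabla F(\theta^t)=\sum_kg_k\nabla\ell_k(\theta^t),\qquad\delta=\|\hat{\mathbf g}^t-\mathbf g\|.$$
Since $\psi$ is $L$-Lipschitz, $\|\mathbf g\|\le L$ and $\sum_k|g_k|\le\sqrt KL$. Define
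$$\mathbf v(\theta)=\frac{\boldsymbol\ell(\theta)-\mathbf u^t}{\eta},\qquad r(\theta)=\|(\mathbf g+\mathbf v(\theta))_+\|.$$

**Upper bound.** Lemma 1 with $\mathbf u=\mathbf u^t$ and $\mathbf v=\mathbf v(\theta^{t+1})$ gives
$$2\beta^2\big(F(\theta^{t+1})-F(\theta^t)\big)\le r(\theta^{t+1})^2-\|\mathbf g\|^2.\tag{5}$$

**One gradient step.** Let $\theta'=\theta^t-\frac\eta A\mathbf p$, $\mathbf v'=\mathbf v(\theta')$ and $\rho=r(\theta')$. Because $\ell_k$ is $\Phi$-Lipschitz and $\gamma$-smooth,
$$|v_k'|\le\frac{\Phi\|\mathbf p\|}{A},\qquad\left|v_k'+\frac{\langle\nabla\ell_k(\theta^t),\mathbf p\rangle}{A}\right|\le\frac{\eta\gamma\|\mathbf p\|^2}{2A^2}.$$
Dropping the clipping and expanding the square,
$$\rho^2\le\|\mathbf g+\mathbf v'\|^2\le\|\mathbf g\|^2-\frac{2\|\mathbf p\|^2}{A}+\frac{\sqrt KL\eta\gamma+K\Phi^2}{A^2}\|\mathbf p\|^2=\|\mathbf g\|^2-\frac{\|\mathbf p\|^2}{A}.\tag{6}$$
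In particular, $\rho\le L$ and $\|\mathbf p\|^2\le AL^2$.

**Errors.** Let $\hat r(\theta)=\|(\hat{\mathbf g}^t+\mathbf v(\theta))_+\|$. Clipping is $1$-Lipschitz, so $|r-\hat r|\le\delta$ everywhere. Dividing (2) by $\eta^2$ gives $\hat r(\theta^{t+1})^2\le\hat r(\theta')^2+a^2$, where $a=\beta\sqrt{c/T}$. Hence
$$r(\theta^{t+1})\le\delta+\sqrt{(\rho+\delta)^2+a^2}.$$
Squaring, and bounding the root in the cross term by $\rho+\delta+a$,
$$r(\theta^{t+1})^2\le\rho^2+4\rho\delta+4\delta^2+2a\delta+a^2\le\rho^2+4L\delta+5\delta^2+2a^2.\tag{7}$$

**Summing up.** Adding (5), (6) and (7) yields
$$\frac{\|\nabla F(\theta^t)\|^2}{A}\le2\beta^2\big(F(\theta^t)-F(\theta^{t+1})\big)+\frac{2c\beta^2}{T}+5\delta^2+4L\delta.$$
Take expectations and average over $t$. The differences of $F$ telescope to at most $1$, while $\mathbf E\,\delta^2\le\kappa_\epsilon$ and $\mathbf E\,\delta\le\sqrt{\kappa_\epsilon}$. Thus
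$$X:=\frac1{AT}\sum_{t=1}^T\mathbf E\|\nabla F(\theta^t)\|^2\le\frac{2(1+c)\beta^2}{T}+5\kappa_\epsilon+4L\sqrt{\kappa_\epsilon},$$
which is (3). Since $\|\mathbf p\|^2\le AL^2$ at every step, we also have $X\le L^2$. Therefore
$$X\le L\sqrt X\le L\sqrt{5+2c}\left(\frac\beta{\sqrt T}+\sqrt{\kappa_\epsilon}+\sqrt L\,\kappa_\epsilon^{1/4}\right).$$
The left side of (4) is at most $AX$, so (4) follows. $\blacksquare$

## B. The Smoothness Normalization

This section is not needed for Theorem 1. Suppose "$\beta$-smooth" in the original statement is read as "$\nabla\psi$ is $\beta$-Lipschitz". For $\beta\ge1$, inequality (1) holds and Theorem 1 applies.

For $\beta<1$, the literal statement remains true for the degenerate reason in Remark 2. Indeed, a differentiable convex function lies above its tangent planes, so it is unbounded unless its gradient vanishes everywhere. Without this degeneracy, the step size $1/\beta^2$ can be too long and the conclusion can fail.

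**Example 1 (A two-cycle).** Take $d=1$, $K=2$, $\beta=1/4$ and $\eta=16$. Let $h(x)=(1+(x)_+^2)/2$ for $x\le1$, and $h(x)=x$ for $x\ge1$. This function is positive, convex, $1$-smooth and $1$-Lipschitz, and $h(x)\ge x$. Set
$$\boldsymbol\ell(\theta)=\big(h(2+\theta),\,h(2-\theta)\big),\qquad\psi(\mathbf u)=\frac14\sum_{k=1}^2\int_0^{u_k}(1-|s-3|)_+\,ds.$$
Then $\psi$ is monotonic and Lipschitz, takes values in $[0,\tfrac12]$, and has a $\beta$-Lipschitz gradient.

Run Algorithm 1 with exact gradients and $\alpha=0$ from $\theta^1=1$. We get $\mathbf u^1=(3,1)$, $\nabla\psi(\mathbf u^1)=(\tfrac14,0)$ and $\tilde{\mathbf u}^2=(-1,1)$. Since $\ell_1+\ell_2\ge4$, the coordinates of $(\boldsymbol\ell(\theta)-\tilde{\mathbf u}^2)_+$ sum to at least $4$. Its squared norm is therefore at least $8$, with equality exactly when $\boldsymbol\ell(\theta)=(1,3)$. Hence $\theta^2=-1$.

By symmetry the iterates alternate between $1$ and $-1$, and $|F'(\theta^t)|=1/4$ for every $t$. So (4) fails for large $T$, whatever the constant $C$.

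These surrogates are convex, and bounded along the iterates. Replacing $h$ on $[4,\infty)$ by $4+\tanh(x-4)$ makes them globally bounded but non-convex. It preserves $\ell_1+\ell_2\ge4$, and hence the cycle. Thus, once either assumption in Remark 2 is relaxed, (1) cannot be replaced by $\beta$-Lipschitz continuity of $\nabla\psi$ for all $\beta>0$.
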